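# Feature Selection with Simulated Fresh Samples: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection methods use one data set as if it were many. Filters permute features within each class to imitate independence, and wrappers score adaptively chosen subsets on the same rows. We determine how many rows are needed to make such reuse indistinguishable, in total variation, from drawing fresh data. For any unknown distribution, $q$ adaptively chosen bounded queries can be answered with independent Gaussian errors from about $\sqrt q+\lambda$ rows. Here $\lambda$ is the top eigenvalue of the covariance of the queries, and its coefficient is sharp. The same bound holds, up to logarithms, when each query reads a balanced bit of a fresh row. For $d$ balanced $k$-valued features, $m$ labels and within-class dependency at most $\lambda$, simulating $n$ rows with conditionally independent features takes $\widetilde\Theta(\min\{nd,\ \lambda n+\sqrt{ndkm}\})$ rows.

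## 1. Introduction

A filter method for multiclass feature selection has to measure how far the features are from being independent given the label. Yasaei Sekeh and Hero [1] do this by comparing the data, one pair of features at a time, with the law

$$\pi_P(y,\mathbf x)=p_y\prod_{i=1}^d P(x^{(i)}\mid y).\tag{1}$$

To avoid density estimation, they manufacture a sample from (1) by permuting features within each class.

A single permuted row has nearly the right law, but the permuted table is not an i.i.d. sample from (1). Permutation preserves the column sums of each class, so correlated features still have correlated sums. The exact remedy is to take every entry from a different row, which costs $nd$ rows for $n$ outputs. Wrapper methods face the same choice. Each subset they score depends on earlier scores, and the exact remedy is new data for every evaluation.

We ask how many rows are needed to reproduce the *entire joint law* of $q$ uses of fresh data, when $P$ is unknown and the queries are adaptive. There are three results.

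- **Real-valued queries.** Suppose $q$ adaptive queries are bounded by one and have covariance matrix $\Sigma$. Once $N$ exceeds $\sqrt q$ by a polylogarithmic factor, $N$ rows simulate answers with i.i.d. standard Gaussian errors whenever $\|\Sigma\|\le(1-\epsilon)N$ (Theorem 2). At $\|\Sigma\|\ge(1+\epsilon)N$ this is impossible (Theorem 1).
- **Fresh rows.** Reading a balanced $k$-valued feature from each of $q$ fresh rows can be simulated with $\widetilde O(\Lambda+\sqrt{qk})$ rows, where $\Lambda$ measures the pairwise dependency of the features read (Theorem 3).
- **Multi-labeled data.** The cost of sampling from (1) is the one stated in the abstract (Theorem 4). Its lower bound shows that the square-root terms are necessary even without adaptivity.

For example, if $k$, $m$ and the dependency are bounded, then $n\ge d$ rows of (1) cost $\widetilde O(n)$ rows instead of $nd$.

Section 2 discusses earlier work. Section 3 introduces the dependency measure and proves that it bounds the cost from below. Section 4 gives the algorithm and its analysis, Section 5 treats multi-labeled data, and Section 6 concludes.

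## 2. Related Works

Permuted samples underlie the geometric dependency estimators of [1, 2]. The dependence that survives permutation is the subject of the broken sample problem [3, 4], which asks when it can be detected. We ask what it costs to remove it.

In adaptive data analysis [5], $\widetilde O(\sqrt q/\alpha^2)$ rows answer $q$ bounded queries to accuracy $\alpha$ [6], and the factor $\sqrt q$ is necessary [7]. Blanc [8] obtains such guarantees by subsampling, and Shenfeld and Ligett [9] relate overfitting to a covariance involving the queries. These results bound the size of the errors and need no bound on the covariance matrix. Theorem 2 determines the joint law of the errors. For queries of covariance norm $\lambda$, it makes them i.i.d. $\mathcal N(0,\alpha^2)$ using $O(\lambda/\alpha^2)+\widetilde O(\sqrt q/\alpha)$ rows. When $\lambda\le\sqrt q$, this is within logarithms of the cost of accuracy alone in [6], or below it.

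Reading one bit of a fresh row is the 1-STAT oracle of [10]. The simulation given there uses statistical queries of accuracy about $q^{-1/2}$, so it saves no rows. Other ways of converting one experiment into another include Gaussian data splitting [11], sample amplification [12], and reductions between specified parametric models [13]. We know of no earlier result giving the cost of simulating adaptive access to fresh data.

Several ingredients are borrowed. Subtracting an empirical covariance from injected noise appears in stochastic gradient sampling [14]. A Poisson number of terms removes bias in the Poisson estimator [15]. Our weights come from a variant of Skorokhod embedding. Stability is used to control adaptivity as in [5, 6], and rows are retired individually as in [16]. The measure $\Lambda$ is a form of spectral independence [17].

## 3. Spectral dependency measure

A *row* is a draw $Z$ from an unknown law $P$ on a measurable space; in classification $Z=(\mathbf X,Y)$. We write $Pf$ for the mean of $f$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi_\Gamma$ for the density of $\mathcal N(0,\Gamma)$. Positive constants $c,C$ are absolute, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$.

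A *procedure* asks $q$ queries. Each is a function of a row, chosen measurably from a random seed and the earlier answers. The *transcript* consists of the seed and all answers. We consider two ideal experiments.

**(G)** Query $t$ is a real function $f_t$. The answer is $Pf_t+g_t$, with $g_t$ i.i.d. $\mathcal N(0,1)$. We assume that $f=(f_1,\dots,f_q)$ has *envelope* $B$, meaning $|f(z)|\le B$ for every $z$ and every transcript. Queries bounded by one have $B=\sqrt q$.

**(F)** Query $t$ is a function $h_t$ with values in $\{1,\dots,k\}$, $k\ge2$. The answer is $h_t(Z_t)$ for a fresh row $Z_t$. We call $h_t$ *balanced* if each value has probability in $[1/(2k),2/k]$, as for approximate quantile bins.

A *simulator* holds $N$ i.i.d. rows and knows neither $P$ nor the procedure. It answers each query before seeing the next, and it may abort. Its *error* is the total variation distance between its transcript and the ideal one.

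In (G), let $\Sigma=\operatorname{Cov}_P(f)$. In (F), let $\Pi_t$ be the projection in $L^2(P)$ onto the centered functions of $h_t$, and define

$$\Lambda(h_1,\dots,h_q)=\Big\|\sum_t\Pi_t\Big\|=\sup_{\phi_1,\dots,\phi_q}\frac{\operatorname{Var}\sum_t\phi_t(h_t(Z))}{\sum_t\operatorname{Var}\phi_t(h_t(Z))}.\tag{2}$$

Both $\Sigma$ and $\Lambda$ are functions of the transcript. If $\rho_{st}$ is the maximal correlation of $h_s$ and $h_t$, expanding the variance gives $\Lambda\le1+\max_s\sum_{t\ne s}\rho_{st}$. Thus $\Lambda$ is controlled by a total pairwise dependency, the kind of score used to rank features in [1].

The first theorem shows that dependency has a price at every $P$.

**Theorem 1.** *Let $\epsilon\in(0,1)$, and fix any $P$ and any nonadaptive queries in (G). Suppose $N\ge C_\epsilon(1+B)$ and $\|\Sigma\|\ge(1+\epsilon)N$. Then there is a law $P'$ with $|dP'/dP-1|\le2B/N$ such that every simulator has error at least $c_\epsilon$ at $P$ or at $P'$.*

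**Proof:** Let $s=\|\Sigma\|$, with unit eigenvector $u$. Put $\phi=\langle u,f-Pf\rangle/s$ and $dP'=(1+\phi)\,dP$. Then $|\phi|\le2B/s$, $P\phi^2=1/s$ and $P'f-Pf=u$.

The two ideal transcripts therefore have Hellinger affinity $e^{-1/8}$. The two samples have affinity

$$\big(P\sqrt{1+\phi}\big)^N=\exp\Big\{-\frac N{8s}\Big(1+O\big(\tfrac{1+B}{s}\big)\Big)\Big\}\ge e^{-(1-\epsilon/3)/8}.$$

A common randomization cannot decrease affinity. Changing each of two laws by at most $\delta$ in total variation changes their affinity by at most $2\sqrt{2\delta}$. The claim follows. $\square$

## 4. Simulation

Algorithm 1 attains the threshold of Theorem 1. It reweights the rows at random and removes a matching amount of covariance from the noise that it adds.

---

**Algorithm 1: Simulator for (G)**

**Input:** $N$ rows, $q$, and $\epsilon,\delta\in(0,1)$. Set
$$\gamma=\epsilon/10,\quad b=1/(1-\gamma),\quad \nu=(1-3\gamma)N,\quad L=\log(2qN/\delta),\quad T=32L/\gamma^2.$$

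1. Put aside $\lceil\gamma N\rceil$ pilot rows, with empirical law $P_0$.
2. Draw $M\sim\mathrm{Poisson}(\nu)$ and take $M$ other rows $z_1,\dots,z_M$. Abort if there are too few.
3. Draw independent $\tau_1,\dots,\tau_M$ from the density
$$\chi(s)=\frac{b^2}{\sqrt{2\pi s^5}}\,e^{-(b-\gamma s)^2/(2s)},\qquad s>0.$$
Set $W_j=b-\gamma\tau_j$. If $\tau_j>T$, reset $\tau_j=W_j=0$.

On receiving query $f_t$:

4. Form $a_j=\nu^{-1}(f_s(z_j)-P_0f_s)_{s\le t}$, $\ \mu_t=\sum_jW_ja_j$ and $S_t=\sum_j\tau_ja_ja_j^\top$. Abort if $\|S_t\|>1-\gamma$.
5. Draw $v_t$ as the last coordinate of $\mathcal N(\mu_t,I-S_t)$, conditioned on the earlier coordinates being $v_1,\dots,v_{t-1}$.

**Output:** $v_t+P_0f_t$.

---

The next theorem is the main result.

**Theorem 2.** *If $N\ge C_\epsilon(1+B)L^{3/2}$, then for every $P$ and every procedure with envelope $B$, Algorithm 1 has error at most*

$$\delta+\mathbb P_{\rm ideal}\big(\|\Sigma\|>(1-\epsilon)N\big).$$

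**Proof:** We use two lemmas. The first says that the random weight acts on solutions of the backward heat equation as the operator $1+\partial_x$, up to a small remainder.

**Lemma 1.** *The function $\chi$ is a probability density. The pair $(\tau,W)$ drawn in line 3 satisfies $\mathbb E\tau\le b$ and $\tau,|W|\le T$. There is a positive measure $\varrho$ of mass at most $4e^{-4L}$ with the following property. If $\psi\ge0$ is bounded and measurable, and $u(x,s)=\mathbb E\psi(x+\sqrt{T-s}\,g)$ with $g\sim\mathcal N(0,1)$, then*

$$\mathbb E\,u(W,\tau)\le u(0,0)+\partial_xu(0,0)+\int\psi\,d\varrho.\tag{3}$$

*Proof.* Start a Brownian motion at $x<b$ and stop it on the line $s\mapsto b-\gamma s$. The density of the stopping time, and the density at time $T$ of the paths not yet stopped, are [18]

$$\xi_x(s)=\frac{b-x}{\sqrt{2\pi s^3}}e^{-(b-x-\gamma s)^2/(2s)},\qquad r_x(y)=\varphi_T(y-x)\big(1-e^{-2(b-x)(b-\gamma T-y)/T}\big),$$

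where $y<b-\gamma T$. The strong Markov property gives

$$u(x,0)=\int_0^Tu(b-\gamma s,s)\,\xi_x(s)\,ds+\int\psi\,r_x\,dy.\tag{4}$$

Apply $1+\partial_x$ at $x=0$. The exponential factors justify differentiating under the integrals. Since $1-1/b=\gamma$,

$$(1+\partial_x)\xi_x(s)\big|_{x=0}=\xi_0(s)\Big(1-\frac1b+\frac{b-\gamma s}{s}\Big)=\frac bs\,\xi_0(s)=\chi(s).$$

Every $\xi_x$ has mass one, so $\chi$ has mass one and mean $b$.

The function $\tilde r=(1+\partial_x)r_x|_{x=0}$ is bounded in absolute value by $(2+|y|/T)\varphi_T(y)$, and it vanishes for $y>-\gamma T/2$. Hence $\int|\tilde r|\le2e^{-\gamma^2T/8}=2e^{-4L}$. Taking $\psi=1$ shows that the reset probability is $p_*=\int\tilde r$. Now (3) holds with $d\varrho=(|\tilde r|+p_*\varphi_T)\,dy$. The bounds on $\tau$ and $W$ follow from the reset. $\square$

Call a vector $\mu(v)$ or a symmetric matrix $\Gamma(v)$ *causal* if, for each $s$, its leading block of size $s$ depends only on $v_1,\dots,v_{s-1}$.

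**Lemma 2.** *If $\mu$ and $\Gamma$ are causal, then $\int_{\{\Gamma(v)\succ0\}}\varphi_{\Gamma(v)}(v-\mu(v))\,dv\le1$.*

*Proof.* Neither $\mu$ nor $\Gamma$ depends on the last coordinate. Integrating that coordinate out leaves the Gaussian density of the leading block, and a leading block of a positive definite matrix is positive definite. Induction finishes the proof. $\square$

We now prove the theorem. Condition on the seed, so that the procedure is deterministic.

*Step 1: centering.* Call Algorithm 1 with $P_0f_t$ replaced by zero the *core*. Steps 2–4 show that the core has error at most $(4N+2q^2N+2)e^{-4L}$ whenever

$$|f(z)|\le2B\quad\text{and}\quad P[ff^\top]\preceq(1-9\gamma)N\,I\quad\text{on every transcript.}\tag{5}$$

Assume this for now, and condition on the pilot. The algorithm runs the core on $f-P_0f$. This vector has envelope $2B$ and second moment $\Sigma+DD^\top$, where $D=Pf-P_0f$.

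For the analysis, replace the centered queries by zero from the first time the matrix bound in (5) would fail. The modified procedure satisfies (5). Let $G$ be the set of complete transcripts with no modification. On $G$ the two procedures have the same real law and the same ideal law. So the original error is at most the error of the core plus $\mathbb P_{\rm ideal}(G^c)$.

In the ideal experiment the answers $Pf_t+g_t$, and hence the queries, are independent of the pilot. Given the queries, $\mathbb E|D|\le B/\sqrt{\gamma N}$. The bounded differences inequality gives

$$|D|^2\le B^2(1+\sqrt{8L})^2/(\gamma N)\le\gamma N$$

except with probability $e^{-4L}$. Averaged over the pilot, $\mathbb P_{\rm ideal}(G^c)$ is thus at most $e^{-4L}+\mathbb P_{\rm ideal}(\|\Sigma\|>(1-\epsilon)N)$. This proves the theorem, because $(4N+2q^2N+3)e^{-4L}\le\delta$.

It remains to study the core under (5). Line 2 aborts with probability at most $e^{-4L}$, so at this cost we may assume an unlimited supply of rows. The triples $(z_j,\tau_j,W_j)$ then form a Poisson process $\eta$ of total intensity $\nu$. Let $\omega=(z,\tau,W)$ denote one further independent triple.

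For a fixed transcript $v$, put $a=f(z)/\nu$. Given $\eta$, the first $t$ answers, with no abort, have the subprobability density

$$p_t(\eta,v)=\varphi_{I-S_t}(v_{1:t}-\mu_t)\,\mathbf 1\{\|S_t\|\le1-\gamma\},\qquad p_0=1.$$

Put $\theta=4L/\gamma$ and $\beta=4B^2/(\gamma\nu^2)$. For $C_\epsilon$ large enough,

$$|a|^2\le\gamma\beta,\qquad T^2\theta\beta\le\gamma^2/40,\qquad T|a|^2\le\gamma/(2\theta).\tag{6}$$

*Step 2: completed transcripts are dominated by ideal ones.* Fix $v$. For $0\le s\le\nu$, let $\eta_s$ be the Poisson process of total intensity $s$, and form $\mu=\mu_q$ and $S=S_q$ from it. Write $\mathcal A=\{\|S\|\le1-\gamma\}$ and

$$H_s(v)=\mathbb E\big[\mathbf 1_{\mathcal A}\,\varphi_{I-S}\big(v-\mu-(1-s/\nu)Pf\big)\big].$$

Then $H_0$ is the ideal density, and $H_\nu$ is the density of completed real transcripts. On $\mathcal A$ define, for $0\le r\le T$,

$$u(x,r)=\varphi_{I-S-raa^\top}\big(v-\mu-(1-s/\nu)Pf-xa\big).$$

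By (6) these covariances are at least $\gamma I/2$. By Gaussian convolution, $u$ has the form in Lemma 1 with $\psi=u(\cdot,T)$.

Increasing $s$ adds a triple at rate one and moves the mean with velocity $-Pf/\nu=-\mathbb Ea$. Adding a triple can only decrease $\mathbf 1_{\mathcal A}$. Therefore

$$\frac{dH_s}{ds}\le\mathbb E\Big[\mathbf 1_{\mathcal A}\big(u(W,\tau)-u(0,0)-\partial_xu(0,0)\big)\Big]\le\mathbb E\int\mathbf 1_{\mathcal A}\,u(x,T)\,\varrho(dx).$$

For fixed $\eta_s$, $z$ and $x$, the mean and covariance in $u(x,T)$ are causal functions of $v$. Integrating over $s$ and $v$, Lemma 2 gives

$$\int(H_\nu-H_0)_+\,dv\le4Ne^{-4L}.\tag{7}$$

The error of the core is the left side of (7) plus the probability of aborting. We must still show that adaptive queries cannot make $S_t$ large.

*Step 3: stability.* We claim that for all fixed $\eta$, $\omega$ and $t$,

$$\int\big(p_t(\eta+\omega,v)-e^\gamma p_t(\eta,v)\big)_+\,dv_{1:t}\le e^{-4\theta}.\tag{8}$$

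Work in $\mathbb R^t$, on the set where $p_t(\eta+\omega,v)>0$. There $p_t(\eta,v)>0$ as well. Put

$$\Gamma=I-S_t(\eta+\omega),\qquad\kappa=a^\top\Gamma^{-1}a\le\beta,\qquad U=a^\top\Gamma^{-1}\big(v-\mu_t(\eta+\omega)\big).$$

The rank-one formulas for the inverse and the determinant give

$$\log\frac{p_t(\eta+\omega,v)}{p_t(\eta,v)}=\frac{\log(1+\tau\kappa)}2+WU+\frac{W^2\kappa}2-\frac{\tau(U+W\kappa)^2}{2(1+\tau\kappa)}\le T|U|+T^2\beta.$$

Multiplying $p_t(\eta+\omega,v)$ by $e^{xU-x^2\kappa/2}$ shifts its mean by the causal vector $xa$. By Lemma 2,

$$\int p_t(\eta+\omega,v)\,e^{xU}dv\le e^{x^2\beta/2}\quad\text{for all real }x.$$

Hence the set $\{T|U|>\gamma/2\}$ has mass at most $2e^{-\gamma^2/(8T^2\beta)}\le e^{-4\theta}$. Outside this set the log ratio is at most $\gamma$, which proves (8).

*Step 4: the probability of aborting.* For a symmetric matrix $S$, a vector $w$ and $x>0$,

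$$w^\top e^{x(S+ww^\top)}w\le e^{x|w|^2}\,w^\top e^{xS}w.\tag{9}$$

To see this, expand the left side by Duhamel's formula. Term $j$ is the integral of $\prod_{i=0}^jw^\top e^{s_iS}w$ over the simplex $s_0+\dots+s_j=x$, whose volume is $x^j/j!$. Jensen's inequality gives $w^\top e^{sS}w\le|w|^2(w^\top e^{xS}w/|w|^2)^{s/x}$. So the integrand is at most $|w|^{2j}\,w^\top e^{xS}w$, and summing over $j$ gives (9).

Fix $1\le t\le q$ and $1\le l\le N$. Let $\tilde a$ consist of the first $t$ coordinates of $a$, with the last multiplied by $\sqrt{l/N}$. Put $\tilde S=\sum_j\tau_j\tilde a_j\tilde a_j^\top$ and $w=\sqrt\tau\,\tilde a$. These depend on $v$ only through $v_{1:t-1}$. For $0\le x\le\theta$ define

$$\Phi(x)=\mathbb E\int p_{t-1}(\eta,v)\,\mathbf 1\{\|\tilde S\|\le2\}\operatorname{tr}e^{x\tilde S}\,dv_{1:t-1}.$$

The Mecke formula [19] states that $\mathbb E\sum_{\omega_j\in\eta}F(\omega_j,\eta)=\nu\,\mathbb EF(\omega,\eta+\omega)$ for $F\ge0$. It gives

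$$\Phi'(x)=\nu\,\mathbb E\int p_{t-1}(\eta+\omega,v)\Big[\mathbf 1\{\|\tilde S+ww^\top\|\le2\}\,w^\top e^{x(\tilde S+ww^\top)}w\Big]dv_{1:t-1}.$$

The bracket is at most $e^{2\theta}$. By (6) and (9), it is also at most $e^\gamma\mathbf 1\{\|\tilde S\|\le2\}\,w^\top e^{x\tilde S}w$. For each fixed $v$, (5) gives $\mathbb Eww^\top\preceq b(1-9\gamma)N\nu^{-2}I$. Using (8) to remove $\omega$ from the density, we obtain

$$\Phi'\le\frac{e^{2\gamma}(1-9\gamma)}{(1-\gamma)(1-3\gamma)}\,\Phi+Ne^{-2\theta}\le(1-2\gamma)\Phi+Ne^{-2\theta}.$$

Since $\Phi(0)\le q$ and $N\theta e^{-2\theta}\le1$, it follows that $\Phi(\theta)\le2qe^{(1-2\gamma)\theta}$. By Markov's inequality,

$$\mathbb P\big(\text{query }t\text{ is reached and }1-\gamma<\|\tilde S\|\le2\big)\le2qe^{-\gamma\theta}=2qe^{-4L}.\tag{10}$$

Now suppose that $M\le N$ and the core aborts at query $t$. With $y_s=(\sqrt{\tau_j}\,a_{j,s})_{j\le M}$, we have

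$$\|\tilde S\|=\Big\|\sum_{s<t}y_sy_s^\top+\frac lN\,y_ty_t^\top\Big\|,\qquad|y_t|^2\le N.$$

This norm is at most $1-\gamma$ at $l=0$ and exceeds $1-\gamma$ at $l=N$. It grows by at most one when $l$ increases by one. So the event in (10) occurs for some $l$.

The probability of aborting is therefore at most $2q^2Ne^{-4L}+\mathbb P(M>N)\le(2q^2N+1)e^{-4L}$. Adding (7) and the cost of line 2 gives the bound assumed in Step 1. $\square$

We next pass from Gaussian answers to feature values.

**Theorem 3.** *Let $\lambda\ge1$, $\delta\in(0,1)$ and $L=\log(2qk/\delta)$. If*

$$N\ge\min\big\{q,\ CL^3(\lambda+\sqrt{qk})\big\},$$

*then there is a simulator for (F) whose error, for every $P$ and every procedure, is at most*

$$\delta+\mathbb P_{\rm ideal}\big(\text{some }h_t\text{ is not balanced, or }\Lambda(h_1,\dots,h_q)>\lambda\big).$$

**Proof:** If $N\ge q$, use a new row for each query. So assume $N<q$, which forces $k\le q$. As in Step 1, we may stop the procedure before its first query that violates either condition. It then suffices to prove error at most $\delta$ when both conditions always hold.

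Put $\ell=C_1L$ for a large constant $C_1$, and set $J=\lceil3\ell\rceil$, $K=\sqrt{8\ell}$ and $H=\lceil6qJ/k\rceil$. We answer $h_t$ by rejection sampling with at most $J$ proposals, and abort if all are rejected.

A proposal is a uniform value $A\in\{1,\dots,k\}$. It *hits* the points $z$ with $h_t(z)=A$. Let $E$ be the set of points hit by at least $H$ earlier proposals in the run. For each proposal, submit the (G)-query

$$f=Kk\,\mathbf 1\{h_t=A\}\,\mathbf 1_{E^c}.$$

If its answer is $v$, accept $A$ with probability $v/(3K)$ clipped to $[0,1]$. After padding with zero queries, this is a procedure for (G) with $qJ$ queries and envelope $B=Kk\sqrt H\le CL\sqrt{qk}$. We analyze it under ideal Gaussian answers.

*The accepted values.* Given the past, a proposal hits a fixed $z$ with probability $1/k$. A binomial tail bound shows that the final set $E$ satisfies $\mathbb EP(E)\le2^{-H}\le e^{-\ell}$.

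The number $kP(h_t=A)/3$ lies in $[1/6,2/3]$. The acceptance probability differs from it by at most $kP(E)+e^{-K^2/8}$, where the second term accounts for clipping. With acceptance probability exactly $kP(h_t=A)/3$, each proposal succeeds with probability $1/3$, and the accepted value has the law of $h_t(Z)$. The resulting transcript is thus within

$$qJ(k+1)e^{-\ell}+q(2/3)^J\le\delta/3$$

of (F) in total variation.

*The covariance.* First omit the factors $\mathbf 1_{E^c}$. Let $\bar f_s\in L^2(P)$ be the resulting centered queries, and $\Sigma^0$ their covariance matrix. Then $\|\Sigma^0\|=\|\sum_s\bar f_s\otimes\bar f_s\|$.

By balance, each summand has norm at most $2K^2k$, and its conditional mean given the past is at most $2K^2\Pi_t$. The sum of the conditional means has norm at most $2K^2J\lambda$. Applying Gram–Schmidt to the ranges of $\Pi_1,\Pi_2,\dots$ as they arrive represents the summands as adapted matrices of size $qk$.

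We use the matrix Chernoff bound for adapted sequences [20]. Suppose adapted positive semidefinite matrices of size $r$ have norm at most $R$, and the sum of their conditional means always has norm at most $V$. Then their sum has norm at most $2V+R\ell$, except with probability $re^{-\ell}$.

It follows that $\|\Sigma^0\|\le C\ell^2(\lambda+k)$, except with probability $qke^{-\ell}$. Restoring the factors $\mathbf 1_{E^c}$ gives

$$\|\Sigma\|\le2\|\Sigma^0\|+2qJK^2k^2P(E).$$

By Markov's inequality for $P(E)$, and since $k\le\sqrt{qk}$, we have $\|\Sigma\|\le N/2$ except with probability $\delta/3$.

Finally, replace the ideal Gaussian answers by Algorithm 1 with parameters $1/2$ and $\delta/3$. Its logarithm is $O(L)$ because $N<q$, so Theorem 2 applies. The three errors add up to $\delta$. $\square$

## 5. Multi-labeled data

We return to the law (1). For $2\le\lambda\le d$, let $\mathcal P$ be the set of laws of $(\mathbf X,Y)$ such that:

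- the label takes $m$ values, with unknown priors $p_y\ge1/(2m)$;
- in each class the $d$ features are $k$-valued and balanced;
- in each class $\Lambda(X^{(1)},\dots,X^{(d)})\le\lambda$.

Let $N^*$ be the least $N$ for which a single randomized map sends $P^{\otimes N}$ to within $1/20$ of $\pi_P^{\otimes n}$ in total variation, for every $P\in\mathcal P$.

**Theorem 4.** *Let $n\ge Cm$, $L=\log(ndk)$ and $\Psi=\min\{nd,\ \lambda n+\sqrt{ndkm}\}$. Then*

$$c\,\Psi/L\le N^*\le C\,\Psi L^4.$$

**Proof:** *Upper bound.* Take $N=\lceil C\Psi L^4\rceil$, and use the first $n$ input labels as output labels. Let $n_y$ and $N_y$ be the output and input counts of class $y$. By Chernoff bounds, with probability at least $39/40$ every class has $n_y=O(Lnp_y)$ and $N_y\ge Np_y/2$.

Condition on the labels. In class $y$, query each feature $n_y$ times. These $n_yd$ queries have $\Lambda\le\lambda n_y$ by (2), and their ideal answers form $n_y$ independent rows with independent features. Theorem 3 with $\delta=1/(40m)$ applies in each class, since $1/p_y\le2m$. Summing the errors proves the upper bound.

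*Reduction of the lower bound to one class.* Take uniform priors, and give every class except the first the uniform product law. Except with probability $1/40$, the input has at most $N'=\lceil40N/m\rceil$ rows of class one. Except with probability $1/40$, the target has at least $n'=\lfloor n/(2m)\rfloor$ such rows. Simulating the other classes therefore gives a one-class map from $N'$ rows to $n'$ rows with error at most $1/10$.

Dropping the primes, we show that every such map satisfies

$$N\ge\max\{2,c\lambda n\}\qquad\text{and}\qquad N\ge\frac cL\min\{nd,\sqrt{ndk}\}.\tag{11}$$

Rescaling by $m$ then gives the theorem.

Pair up the values of each feature, leaving one unpaired if $k$ is odd. For signs $\sigma\in\{\pm1\}^{d\times\lfloor k/2\rfloor}$ and $\Delta\le1/2$, give pair $s$ of feature $i$ the probabilities $(1\pm\Delta\sigma_{is})/k$. An unpaired value keeps probability $1/k$. Let $Q_\sigma$ be the product of these marginals.

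*The term $\lambda n$.* Make the first $r=\lfloor\lambda\rfloor$ features identical, and the others independent and uniform. Then $\Lambda=r$. Let the repeated feature be either uniform or perturbed as above, with $\Delta^2=C_2/(rn)\le1/4$.

The targets contain $rn$ independent draws of this feature, so for large $C_2$ they are at distance at least $0.9$. The inputs must then be at distance at least $0.7$. Pinsker's inequality bounds their distance by $\sqrt{N\Delta^2/2}$, which gives the first part of (11).

*The square-root term.* We may assume $N\le nd$. Put $\Delta^2=c_0\min\{1,k/N\}$ and $\zeta=c_0\Delta/d$, with $c_0$ small. Draw $\sigma$ uniformly. Let $P$ be the empirical law of a population of $M=\lceil(ndk)^{C_3}\rceil$ independent rows from $Q_\sigma$.

Call $(\sigma,P)$ *good* if all one-feature and two-feature probabilities of $P$ are within relative error $\zeta$ of those of $Q_\sigma$. For large $C_3$, Hoeffding's inequality shows that this has probability at least $0.99$. For a good pair the features are balanced, and each pairwise density ratio lies in $[1-4\zeta,1+4\zeta]$. Hence $\Lambda\le1+4\zeta d\le2$, and the map must succeed on $P$.

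Let $x\sim P^{\otimes N}$ be the input, $w\sim\mathsf K(\cdot\mid x)$ the output, and $\mathsf K_P$ the law of $w$ given $P$. Every possible input has probability at least $M^{-N}$, so $\mathsf K(w\mid x)\le M^N\mathsf K_P(w)$. For a good pair, the error bound shows that the set $\{\mathsf K_P>4\pi_P^{\otimes n}\}$ has $\mathsf K_P$-mass at most $2/15$. Thus, with probability at least $0.85$, the pair is good and

$$\mathsf K(w\mid x)\le4M^N\pi_P^{\otimes n}(w).\tag{12}$$

Draw $(\sigma',P')$ from the conditional law of $(\sigma,P)$ given $x$, independently of $(\sigma,P,w)$ given $x$. It too is good and satisfies (12) with probability at least $0.85$.

We next show that $\sigma'$ is often far from $\sigma$, by Assouad's argument. Given $\sigma$, the input can be generated from $N$ independent rows of $Q_\sigma$, repeating rows in a pattern that does not depend on $\sigma$. Flipping one sign therefore changes its law by at most $CN\Delta^2/k\le Cc_0$ in Kullback–Leibler divergence.

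Since $\sigma'$ is a randomized function of $x$, Pinsker's inequality gives $\mathbb P(\sigma'_{is}\ne\sigma_{is})\ge0.49$ for each $(i,s)$. With probability at least $(0.49-0.1)/0.9>0.43$, at least a tenth of the signs differ. On that event,

$$\sum_{i,a}\Big(\sqrt{Q_\sigma(X^{(i)}=a)}-\sqrt{Q_{\sigma'}(X^{(i)}=a)}\Big)^2\ge d\Delta^2/15.$$

If both pairs are good, replacing $Q_\sigma,Q_{\sigma'}$ by $P,P'$ changes the square root of this sum by at most $2\zeta\sqrt d$. Affinity is multiplicative, so

$$\sum_w\sqrt{\pi_P^{\otimes n}(w)\,\pi_{P'}^{\otimes n}(w)}\le e^{-cnd\Delta^2}.\tag{13}$$

With probability at least $0.43-0.30=0.13$, both copies of (12) hold together with (13). On this event $\mathsf K(w\mid x)$ is at most $4M^N$ times the summand in (13). Conditioning on $(x,\sigma,P,\sigma',P')$ and summing over $w$ gives

$$0.13\le4M^Ne^{-cnd\Delta^2}.$$

Hence $CNL\ge nd\min\{1,k/N\}$, which gives the second part of (11). $\square$

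With $m=1$ and $n$ a large constant, Theorem 4 shows that the bound of Theorem 3 is optimal up to logarithms, for all $q$, $k$ and $\lambda\ge C$. With $k=2$ as well, it shows that the requirement $N\gtrsim B$ in Theorem 2 cannot be improved by more than logarithms.

## 6. Conclusion

A selection procedure designed for fresh data can be run on a much smaller sample with essentially the same transcript law. The required size is set by the square root of the number of queries and by their pairwise dependency, and both terms are necessary. Under the conditions of Theorems 2 and 3, any error probability or coverage guarantee proved in the ideal experiment carries over with an additive loss of $\delta$. For quantized features, Theorem 4 gives the cost of the reference sample that within-class permutation is meant to supply. We have not determined the exact logarithmic factors, or the cost of (F) for unbalanced features.
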